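\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{\textbf{Noise-Assisted Inference of the Leverage Effect:\\
Minimax Rates when Microstructure Noise Tracks Volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

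\begin{document}
\maketitle

\begin{abstract}
Existing estimators of the leverage effect from noisy high-frequency prices converge at best at the rate $n^{-1/8}$, against $n^{-1/4}$ without noise. This paper shows that almost all of the loss can be recovered when the size of the noise moves with volatility. If the spot variance is an unknown function of the noise variance, with smoothness $s\ge2$, the minimax rate is $n^{-s/(4s+2)}$. This equals $n^{-1/5}$ at $s=2$ and approaches the noise-free rate as $s$ grows. A state-domain estimator attains it, and satisfies a feasible central limit theorem under slight undersmoothing. Without a functional relation, the rate depends on the size $\kappa$ of the volatility of volatility that the noise level leaves unexplained. For $n^{-1/12}\le\kappa\le1$ the minimax rate is $\kappa^{1/2}n^{-1/8}$, attained by a control-variate estimator. Both estimators use prices only and allow serially dependent, non-Gaussian noise.
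\end{abstract}

\section{Introduction}

Stock prices tend to fall when their volatility rises \citep{black,christie}. In continuous time this leverage effect is measured by the quadratic covariation $L=\langle X,\sigma^2\rangle_T$ of the log-price and its spot variance, a quantity that matters for option skews and for hedging volatility risk. It is hard to estimate because $\sigma^2$ is latent \citep{afl}. From $n$ noise-free prices on a fixed interval it can be estimated at the rate $n^{-1/4}$ \citep{wm,aflwy}, and this rate is minimax \citep{liu}.

Market microstructure noise halves the exponent. Pre-averaging gives $n^{-1/8}$ under independent noise \citep{wm,aflwy}. \citet{xcw25} accommodate dependent, non-Gaussian noise by shifting the spot variance windows and averaging across scales, at the rate $n^{-1/9}$. Their revision \citep{xcw26} reaches $n^{-1/8}$. It also covers the multiplicative model of \citet{jlz} and \citet{ll}, in which the noise amplitude is a stochastic process. \citet{ccwx} treat rough volatility. To our knowledge, faster rates under non-vanishing noise have required further data, such as trading information that explains the noise \citep{yuan}. Volatility indices \citep{kx} and options \citep{ct} have also been used in place of estimated volatility.

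The price-only methods treat the noise as an obstacle. Yet liquidity providers widen their quotes when risk rises, and a close relation between volatility and the size of the noise or the spread is well documented \citep{br,wyart}. Moreover, the noise variance is easy to measure. A window of $\sqrt n$ observations determines it with relative error $n^{-1/4}$, while the same window determines the spot variance only with relative error of order one. This paper asks how much can be learned about $L$ by reading volatility from the noise.

Our first contribution answers this when $\sigma_t^2=\psi(Z_t)$, where $Z_t$ is the logarithm of the noise variance and $\psi$ is an unknown function of smoothness $s\ge2$. We prove that the minimax rate is
\[
n^{-s/(4s+2)},
\]
with no logarithmic gap. It is attained by the \emph{State-Domain Leverage Effect} (SDLE) estimator, which pools windows with a similar noise level in place of windows that are close in time. We also obtain a feasible central limit theorem.

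The closest earlier idea is that of \citet{kx}, who use an observed instrument such as the VIX. Their target is a correlation, which is invariant to a monotone link, so the link need not be estimated. Here the instrument is latent and the target $L=\int\psi'(Z)\ud\langle X,Z\rangle$ depends on the link. Thus $L$ is a weighted average derivative. With a smooth weight such functionals have parametric rates \citep{pss}, which would be $n^{-1/4}$ here. Our weight is a local time, whose derivative behaves like white noise. As a result, the number $L$ is as hard to estimate as the whole curve $\psi$ from $\sqrt n$ observations.

Our second contribution shows that the gain does not require an exact link. Let $\kappa$ bound the diffusion coefficient of the part of $\sigma^2$ that is orthogonal to $Z$. The \emph{Control-Variate Leverage Effect} (CVLE) estimator has error of order $\kappa^{1/2}n^{-1/8}+n^{-1/6}$, and this is minimax for $n^{-1/12}\le\kappa\le1$. The rate $n^{-1/8}$ is therefore the cost of those movements of volatility that the noise does not reveal.

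Section~\ref{sec:method} gives the model and the estimators. Section~\ref{sec:results} states the upper bounds, the central limit theorem and the lower bounds. Section~\ref{sec:practical} discusses tuning and protection against a false link, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Settings}

The horizon $T$ is fixed. We observe $Y_i=X_{t_i}+\varepsilon_i$ at the times $t_i=i\Delta_n$, $i=0,\dots,n$, where $\Delta_n=T/n$. Fix a constant $A$, an integer $q\ge0$ and finite constants $(\nu_p)_{p\ge1}$.

\begin{assumption}[Underlying processes]\label{ass:process}
$X$ and $Z$ are the first two coordinates of a process $S$ on $(\Omega,\cF,(\cF_t),\pr)$ that solves
\[
\ud S_t=\mu(S_t)\ud t+\Sigma(S_t)\ud W_t,
\]
where $W$ is a standard Brownian motion and $S_0$ is nonrandom. The dimensions of $S$ and $W$, and $|S_0|$, are at most $A$. The functions $\mu$ and $\Sigma$ are $C^2$ and are bounded by $A$ together with their first two derivatives. The first two rows of $\Sigma$ satisfy $|\Sigma^X|^2\ge1/A$ and $|\Sigma^Z|^2\ge1/A$.
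\end{assumption}

The coefficients and the number of factors are unknown, and time may be one of the coordinates. Write
\[
c_t=\sigma_t^2=\frac{\ud\langle X\rangle_t}{\ud t},\qquad
v_t=\frac{\ud\langle Z\rangle_t}{\ud t},\qquad
\lambda_t=\frac{\ud\langle X,Z\rangle_t}{\ud t},\qquad
L=\langle X,c\rangle_T .
\]

\begin{assumption}[Noise]\label{ass:noise}
$\varepsilon_i=e^{Z_{t_i}/2}\chi_i$. The sequence $(\chi_i)$ is independent of $\cF$ and $q$-dependent: for every $l$, $(\chi_i)_{i\le l}$ is independent of $(\chi_i)_{i>l+q}$. Moreover $\E\chi_i=0$, $\E\chi_i^2=1$ and $\E|\chi_i|^p\le\nu_p$ for all $p$.
\end{assumption}

The $\chi_i$ may be skewed and need not be stationary.

\begin{assumption}[Relation between noise and volatility]\label{ass:link}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Unknown link.} $|\Sigma^X|^2$ is a function $\psi$ of the second coordinate alone, so that $c_t=\psi(Z_t)$. For some $s\ge2$ and $d=\lceil s\rceil$, the derivatives of $\psi$ of orders $0,\dots,d-1$ are bounded by $A$, and $\psi^{(d-1)}$ is H\"older continuous with exponent $s-d+1$ and constant $A$.
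\item \emph{Correlation only.} $\Sigma$ is $C^3$ with third derivatives bounded by $A$. With $\beta_t=\ud\langle c,Z\rangle_t/\ud\langle Z\rangle_t$,
\[
\frac{\ud\langle c\rangle_t}{\ud t}-\beta_t^2v_t\le\kappa^2\qquad\text{for all }t\le T.
\]
\end{enumerate}
\end{assumption}

Let $\cP_s$ be the class of models satisfying Assumptions~\ref{ass:process}, \ref{ass:noise} and \ref{ass:link}(a). Let $\cQ_\kappa$ be the class with \ref{ass:link}(b) in place of \ref{ass:link}(a). The inequality in (b) is automatic when $\kappa$ is a large enough constant.

\begin{remark}\label{rem:heston}
For a fixed model, the global bounds can be removed by localization. Consider the Heston model under the Feller condition, with a noise variance that is a smooth positive function of the spot variance and has a positive derivative. Until the variance leaves a compact subset of $(0,\infty)$, this model agrees with a member of $\cP_s$, for any $s$ and a suitable $A$.
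\end{remark}

\subsection{Estimators and the Use of Noise}

\subsubsection{Window Statistics}

Take an integer $H\asymp\sqrt n$, and put $h=H\Delta_n$ and $\delta=7h\asymp n^{-1/2}$. Window $j$ starts at $\tau_j=j\delta$, for $0\le j<N=\lfloor T/\delta\rfloor$. It contains seven blocks. Block $l\in\{1,\dots,7\}$ consists of the indices $(7j+l-1)H+i$ with $0\le i<H-q$, so different blocks have independent $\chi$'s.

Let $\bar Y_{j,l}$ be the mean of $Y_i$ over the block. Let $\wh\gamma^2_{j,l}$ be the mean of $(Y_{i+q+1}-Y_i)^2/2$ over the pairs inside the block, and put $\wh Z_{j,l}=\log(\wh\gamma_{j,l}^2\vee n^{-1})$. Each window yields three numbers:
\begin{equation}\label{eq:stats}
\begin{aligned}
z_j&=\wh Z_{j,1} &&\text{for }Z_{\tau_j},\\
y_j&=h^{-1}(\bar Y_{j,2}-2\bar Y_{j,4}+\bar Y_{j,6})(\bar Y_{j,3}-2\bar Y_{j,5}+\bar Y_{j,7}) &&\text{for }c_{\tau_j},\\
\ell_j&=h^{-1}(\bar Y_{j,4}-\bar Y_{j,3})(\wh Z_{j,5}-\wh Z_{j,2}) &&\text{for }\lambda_{\tau_j}.
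\end{aligned}
\end{equation}
Block means are a form of pre-averaging \citep{jlmpv}. The two factors of each product share no block, which removes the bias from the second and third moments of the noise. We take this device from \citet{zhou} and from the shifted windows and extended returns of \citet{xcw25,xcw26}. The second differences in $y_j$ have another purpose, explained in Remark~\ref{rem:decouple}.

Write $U=O_*(a)$ if $\|U\|_p\le C_pa$ for every $p$, uniformly over indices and models. Let $\cH_j$ be generated by $\cF_{\tau_j}$ and the $\chi$'s in the blocks of earlier windows.

\begin{proposition}\label{prop:window}
Under Assumptions~\ref{ass:process} and \ref{ass:noise}:
\begin{enumerate}[label=(\alph*)]
\item $z_j-Z_{\tau_j}$ and $\bar Y_{j,1}-X_{\tau_j}$ are $O_*(\delta^{1/2})$, and their expectations given $\cH_j$ are $O_*(\delta)$;
\item $y_j$ and $\ell_j$ are $O_*(1)$, with $\E[y_j|\cH_j]=c_{\tau_j}+O_*(\delta)$ and $\E[\ell_j|\cH_j]=\lambda_{\tau_j}+O_*(\delta^{1/2})$.
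\end{enumerate}
\end{proposition}

\subsubsection{SDLE: State-Domain Estimator}

We regress $y_j$ on $z_j$, in the spirit of state-domain estimation of a diffusion coefficient \citep{fz}. Let $b$ be a bandwidth, and put
\[
u_k(z)=z/b-k,\qquad p(u)=(1,u,\dots,u^{d-1})^\top,\qquad K(u)=e^{-1/(9-u^2)}1_{\{|u|<3\}}.
\]
Fix a smooth $\eta\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\eta(u-k)=1$. Define the vector functions $f_k=(\eta p)\circ u_k$ and $g_k=(Kp)\circ u_k$. We fit a polynomial in each bin $k$ and join the fits:
\[
\wh G_k=\delta\sum_jg_k(z_j)\,p(u_k(z_j))^\top,\qquad
\wh\xi_k=\wh G_k^{+}\,\delta\sum_jg_k(z_j)y_j,\qquad
\wh\psi=\sum_kf_k^\top\wh\xi_k .
\]
Here $^+$ is the Moore--Penrose inverse. The SDLE estimator is
\begin{equation}\label{eq:SDLE}
\wh L=\delta\sum_j\wh\psi'(z_j)\,\ell_j .
\end{equation}
It is linear in the $y_j$. Indeed $\wh L=\delta\sum_j\wh w_jy_j$, where
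\[
\wh w_j=\sum_kg_k(z_j)^\top\wh G_k^+\wh\Lambda_k,\qquad \wh\Lambda_k=\delta\sum_jf_k'(z_j)\ell_j .
\]
This suggests the variance estimator
\begin{equation}\label{eq:V}
\wh V=\delta^2\sum_j\wh w_j^2\,\{y_j-\wh\psi(z_j)\}^2 .
\end{equation}

\subsubsection{CVLE: Control-Variate Estimator}

Group the windows into $N'=\lfloor N/m\rfloor$ consecutive stretches of $m$ windows, indexed from $0$. Each has length $r=m\delta$. Let $\bar y_i,\bar z_i,\bar\ell_i$ be the means of \eqref{eq:stats} over stretch $i$. Put $x_i=\bar Y_{im,1}$, $D_iy=\bar y_{i+2}-\bar y_{i-1}$ and $D_iz=\bar z_{i+2}-\bar z_{i-1}$. We estimate the local slope of $c$ on $Z$ from the recent past by
\[
\wh\beta_i=\frac{\sum_{l=1}^8(D_{i-4l}y)(D_{i-4l}z)}{r^2+\sum_{l=1}^8(D_{i-4l}z)^2}.
\]
The CVLE estimator is
\begin{equation}\label{eq:CVLE}
\widetilde L=\sum_{i=33}^{N'-3}\Bigl\{(x_{i+1}-x_i)(D_iy-\wh\beta_iD_iz)+\wh\beta_i\,r\,\bar\ell_i\Bigr\}.
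\end{equation}
With $\wh\beta_i=0$ this is a conventional leverage estimator. In \eqref{eq:CVLE}, the part of volatility explained by $Z$ is handled on the short scale $\delta$, and only the residual needs the long scale $r$.

\section{Main Results}\label{sec:results}

\subsection{Rate and Central Limit Theorem for SDLE}

\begin{theorem}\label{thm:rate}
Let $s\ge2$ and $n^{-1/8+\epsilon_0}\le b\le n^{-\epsilon_0}$ for some $\epsilon_0>0$. Uniformly over $\cP_s$,
\[
\wh L-L=O_p\bigl(b^s+n^{-1/4}b^{-1/2}\bigr).
\]
In particular, $b\asymp n^{-1/(4s+2)}$ gives $\wh L-L=O_p(n^{-s/(4s+2)})$.
\end{theorem}

The case $s=2$ asks for no smoothness beyond Assumption~\ref{ass:process}, so the existence of a link already improves $n^{-1/8}$ to $n^{-1/5}$. In the example of Remark~\ref{rem:heston}, every exponent below $1/4$ is attained.

\begin{remark}
The estimator uses $\wh\psi'$, whose bias is of order $b^{s-1}$, yet the bias of $\wh L$ is of order $b^s$. The reason is that $\langle X,F(Z)\rangle_T$ is controlled by the size of a deterministic function $F$, without reference to $F'$. This is the mechanism behind the formula of \citet{by}.
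\end{remark}

\begin{remark}\label{rem:decouple}
The weights $\wh w_j$ depend on the whole path. Under leverage, they are driven by the same Brownian motion as the regression errors. Second differences make $y_j$ depend, to leading order, only on the initial state, the noise and the Brownian \emph{bridge} in its window. The weights depend, to leading order, only on the Brownian \emph{increments} across windows. Bridges and increments are independent, and this yields the sharp variance bound.
\end{remark}

\begin{theorem}\label{thm:clt}
Fix a model in $\cP_s$ with $\int_0^T\lambda_t^2\ud t>0$ almost surely. Suppose that $b\ge n^{-1/8+\epsilon_0}$ for some $\epsilon_0>0$ and that $b=o(n^{-1/(4s+2)})$. Then $n^{1/2}b\,\wh V$ and its reciprocal are $O_p(1)$, and
\[
\frac{\wh L-L}{\sqrt{\wh V}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

The resulting confidence intervals have length within an arbitrarily slowly growing factor of $n^{-s/(4s+2)}$. They need no estimate of the autocorrelations or higher moments of the noise.

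\subsection{Rate for CVLE}

\begin{theorem}\label{thm:cv}
Let $n^{1/4}\le m\le2n^{1/3}$. Uniformly over $\kappa\ge0$ and over $\cQ_\kappa$,
\[
\widetilde L-L=O_p\bigl(\kappa\,m^{1/2}n^{-1/4}+m^{-1/2}\bigr).
\]
For $\kappa\le1$, the choice $m=\lceil(n^{1/4}/\kappa)\wedge n^{1/3}\rceil$ gives $\widetilde L-L=O_p(\kappa^{1/2}n^{-1/8}+n^{-1/6})$.
\end{theorem}

If the squared instantaneous correlation of $c$ and $Z$ is at least $\rho^2$, then $\kappa$ can be taken of order $(1-\rho^2)^{1/2}$. The leading error is then of order $(1-\rho^2)^{1/4}n^{-1/8}$.

\subsection{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $s\ge2$, let $A$ be large enough, and let $\nu_p$ be at least the $p$th absolute moment of $\mathcal N(0,1)$. There is $a_0>0$ such that
\begin{equation}\label{eq:low1}
\liminf_{n\to\infty}\ \inf_{\bar L}\ \sup_{\cP_s}\ \pr\bigl(|\bar L-L|>a_0\,n^{-s/(4s+2)}\bigr)\ge\frac13,
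\end{equation}
and, for every sequence $\kappa_n\in[n^{-1/12},1]$,
\begin{equation}\label{eq:low2}
\liminf_{n\to\infty}\ \inf_{\bar L}\ \sup_{\cQ_{\kappa_n}}\ \pr\bigl(|\bar L-L|>a_0\,\kappa_n^{1/2}n^{-1/8}\bigr)\ge\frac13 .
\end{equation}
The infima are over all estimators. Both bounds remain true if the $\chi_i$ are known to be independent standard normal and the whole path of $Z$ is observed.
\end{theorem}

Thus estimating the noise level costs nothing in rate. Table~\ref{tab:rates} collects the results.

\begin{table}[ht]
\centering
\caption{Minimax rates for the leverage effect.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
\textbf{Setting}&\textbf{Rate}&\textbf{Source}\\
\midrule
Noise, no restriction on the relation&$n^{-1/8}$&Theorems~\ref{thm:cv} and \ref{thm:lower}\\
Noise, $n^{-1/12}\le\kappa\le1$&$\kappa^{1/2}n^{-1/8}$&Theorems~\ref{thm:cv} and \ref{thm:lower}\\
Noise, unknown link of smoothness $s\ge2$&$n^{-s/(4s+2)}$&Theorems~\ref{thm:rate} and \ref{thm:lower}\\
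No noise&$n^{-1/4}$&\citet{liu}\\
\bottomrule
\end{tabular}
\end{table}

\section{Practical Aspects: Tuning and Safeguards}\label{sec:practical}

Neither estimator uses $A$, the law of the noise or the form of the link, and $q$ may be any upper bound on the dependence range. The rate-optimal choices of $b$ and $m$ do use $s$ and $\kappa$. We chose disjoint windows to keep the proofs short and have not optimized constants. The results are asymptotic, and we make no claim about finite-sample performance.

SDLE need not be consistent when the link fails. A simple safeguard is to compute $\widetilde L$ with $m=\lceil n^{1/4}\rceil$ and to report the point of
\[
\bigl[\widetilde L-n^{-1/8}\log n,\ \widetilde L+n^{-1/8}\log n\bigr]
\]
closest to $\wh L$. Suppose that $\Sigma$ has three bounded continuous derivatives. By Theorem~\ref{thm:cv}, the reported value has error $O_p(n^{-1/8}\log n)$ whether or not a link exists. If one exists, the reported value equals $\wh L$ with probability tending to one, so Theorems~\ref{thm:rate} and \ref{thm:clt} apply to it.

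\section{Conclusion}\label{sec:conclusion}

Microstructure noise whose size follows volatility carries information that changes the optimal rate for the leverage effect. Under an unknown smooth link, the minimax rate comes arbitrarily close to the noise-free one. Under correlation alone, the term of order $n^{-1/8}$ involves only the unexplained volatility of volatility.

Our results are proved for smooth multi-factor diffusions without jumps and for noise with all moments. They do not cover general It\^o semimartingales, adaptation to $s$ and $\kappa$, or the optimality of $n^{-1/6}$ over $\cQ_\kappa$ when $\kappa$ is of smaller order than $n^{-1/12}$.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Technical Proofs}

\subsection{Preliminary Results}

All bounds are uniform over the model class, and $\lesssim$ hides a constant. We write $U\prec V$ if, for every $\epsilon>0$, the probability that $|U|\le n^\epsilon V$ for all values of the indices tends to one. Index sets have polynomial size, so $U=O_*(a)$ implies $U\prec a$. By the Burkholder--Davis--Gundy (BDG) inequality, the oscillation of $S$ over an interval of length $a$ is $O_*(a^{1/2})$. Also $\sup_te^{|Z_t|}=O_*(1)$.

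Since $\sup_t|Z_t|=O_p(1)$, it suffices to prove Theorems~\ref{thm:rate} and \ref{thm:clt} up to the event $\{\sup_t|Z_t|>R\}$, for each fixed $R$. We therefore consider only the $O(1/b)$ bins with $|kb|\le R+1$, and constants may depend on $R$. The bandwidth $b$ is as in Theorem~\ref{thm:rate}. Put
\[
\vartheta(u)=(5-|u|)_+,\qquad T_k=\int_0^T\vartheta(u_k(Z_t))\ud t,\qquad G_k=\int_0^T(Kpp^\top)(u_k(Z_t))\ud t .
\]
Let $\cK$ be the set of bins with $|u_k(Z_t)|\le3/2$ for some $t\le T$.

Let $\varpi(x)$ be the local time of $Z$ at time $T$. It is continuous in $x$ \citep[Theorem VI.1.7]{ry}, because $Z$ spends zero time at each level. By Tanaka's formula $\varpi(x)=O_*(1)$. Since $v\ge1/A$, the time spent by $Z$ in a fixed interval of length $10b$ is $O_*(b)$.

Call a process \emph{regular} if it is a bounded It\^o process with bounded coefficients. Both $\lambda/v$ and $1/v$ are regular. Call deterministic $C^1$ functions $F_k$ \emph{admissible} if $F_k^2\lesssim\vartheta\circ u_k$. Define
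\[
I(F,a)=\int_0^TF'(Z_t)\,a_t\ud\langle Z\rangle_t .
\]

\begin{lemma}\label{lem:ito}
Let $a$ be regular and let $(F_k)$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item $\|I(F,a)\|_2\lesssim\|F\|_\infty$ for every deterministic $F\in C^1$.
\item $I(F_k,a)=O_*(b^{1/2})$, and $I(F_k,a)1_{\{T_k\le t\}}=O_*(t^{1/2})$ for $t\ge b^2$. Hence $I(F_k,a)\prec T_k^{1/2}+b$.
\item For sums over any deterministic set of bins,
\[
\sum_kI(F_k,a)^2=4\int_0^T\sum_kF_k(Z_t)^2a_t^2\ud\langle Z\rangle_t+O_p(b^{1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widetilde F(z)=\int_{Z_0}^zF$. It\^o's formula for $a\widetilde F(Z)$ gives
\[
\tfrac12I(F,a)=a_T\widetilde F(Z_T)-\int_0^T\widetilde F(Z)\ud a-\int_0^TF(Z)\ud\langle a,Z\rangle-\int_0^TaF(Z)\ud Z .
\]
Part (a) follows from $|\widetilde F(Z_t)|\le\|F\|_\infty|Z_t-Z_0|$. For $F=F_k$ we have $|\widetilde F|\lesssim b$, and $Z$ spends time $O_*(b)$ in the support of $F$. Thus
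\begin{equation}\label{eq:IN}
I(F_k,a)=-2N_k(T)+O_*(b),\qquad N_k(t)=\int_0^taF_k(Z)\Sigma^Z(S)\ud W,
\end{equation}
with $\langle N_k\rangle_t\lesssim\int_0^t\vartheta(u_k(Z))$. The first two claims of (b) follow from BDG, applied to $N_k$ and to $N_k$ stopped when this last integral reaches the given level. A union bound over dyadic levels gives the third.

For (c), $\sum_k(N_k^2-\langle N_k\rangle)=2\sum_k\int N_k\ud N_k$. The supports of the $F_k$ have bounded overlap, so this martingale has variance $\lesssim\sum_k\E[T_k\sup_tN_k(t)^2]\lesssim b$. The remainders in \eqref{eq:IN} contribute $O_p(b^{-1}\cdot b^{1/2}\cdot b)$.
\end{proof}

The next lemma covers the sparsely visited bins near the ends of the range of $Z$ as well as the others.

\begin{lemma}\label{lem:design}
For $k\in\cK$ we have $b^2\prec T_k\prec b$ and $\|G_k^{-1}\|\prec T_k^{-1}$. If $a$ is regular and $(F_k)$ is admissible, then
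\begin{equation}\label{eq:selfnorm}
\sum_{k\in\cK}I(F_k,a)^2\,\|G_k^{-1}\|=O_p(1/b).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the Gram matrices.} We know that $T_k=O_*(b)$. With probability tending to one the range of $Z$ is longer than $5b$, since the time spent within $5b$ of $Z_0$ is $O_*(b)$. For each $k\in\cK$, the path $u_k(Z)$ then covers a unit interval inside $[-5/2,5/2]$. Take $d$ points of this interval at spacing $1/d$. The H\"older norms of $Z$ of all orders below $1/2$ are $O_p(1)$. So, with probability tending to one, $u_k(Z)$ stays within $1/(4d)$ of each point for a time at least $n^{-\epsilon}b^2$. For any $d$ values chosen one from each of these neighborhoods, the Vandermonde matrix has a bounded inverse and $K$ is bounded below. Hence $\|G_k^{-1}\|\prec b^{-2}$ and $b^2\prec T_k$.

Let $\Gamma=\int Kpp^\top/\int\vartheta$, a fixed positive definite matrix. Each entry of $Kpp^\top-\Gamma\vartheta$ has integral zero. Its primitive, composed with $u_k$, is an admissible function $\Phi_k$. The corresponding entry of $G_k-T_k\Gamma$ equals $b\,I(\Phi_k,1/v)$. By Lemma~\ref{lem:ito}(b),
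\[
\|G_k-T_k\Gamma\|\prec b\,T_k^{1/2}.
\]
Thus, with probability tending to one, $\|G_k^{-1}\|\lesssim1/T_k$ for all $k\in\cK$ with $T_k\ge n^\epsilon b^2$. For the other bins we use $\|G_k^{-1}\|\prec b^{-2}$. This proves $\|G_k^{-1}\|\prec1/T_k$.

\emph{Step 2: few bins are sparsely visited.} We claim that
\begin{equation}\label{eq:count}
\E\,\#\{k\in\cK:T_k\le xb\}\lesssim x^{1/2}/b\qquad(b\le x\le1).
\end{equation}
We may assume $x<T$. Let $\varsigma$ be the first time at which $|u_k(Z)|\le3/2$. Bins with $\varsigma\in(T-x,T]$ have centers within $3b/2$ of $Z([T-x,T])$. Their expected number is $\lesssim1+x^{1/2}/b$.

For the other bins, let $\Psi''=b^{-1}\vartheta\circ u_k$ with $\Psi(kb)=\Psi'(kb)=0$. Then $\Psi\ge0$, $\Psi(Z_\varsigma)\lesssim b$, $\Psi'$ is bounded, and $|\Psi'|\ge1$ where $|u_k|\ge1$. On $\{\varsigma\le T-x,\ T_k\le xb\}$, It\^o's formula shows that the martingale $\int_\varsigma^t\Psi'(Z)\Sigma^Z(S)\ud W$ stays above $-Cx$ for $t\le\varsigma+x$. Its bracket at $\varsigma+x$ is at least $(x-T_k)/A\ge x/(2A)$. By time change and the reflection principle, this event has probability $\lesssim x^{1/2}$. Summing over bins proves \eqref{eq:count}.

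\emph{Step 3: summation.} There are $O_p(b^{-3/4})$ bins in $\cK$ with $T_k\le b^{3/2}$, and each contributes $\prec1$ to \eqref{eq:selfnorm}. For the rest, Step 1 lets us replace $\|G_k^{-1}\|$ by $C/T_k$. Bins with $T_k>b$ contribute $O(1/b)$ in expectation. For dyadic $x\in[b^{1/2},1]$, Lemma~\ref{lem:ito}(b), the Cauchy--Schwarz inequality and \eqref{eq:count} give
\[
\E\sum_{k\in\cK}\frac{I(F_k,a)^2}{T_k}1_{\{xb/2<T_k\le xb\}}\lesssim\sum_k\pr(k\in\cK,\ T_k\le xb)^{1/2}\lesssim\frac{x^{1/4}}b .
\]
The sum over dyadic $x$ is $O(1/b)$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\pi_{jk}=1\{|u_k(Z_{\tau_j})|\le7/2\}$. With probability tending to one, $\delta\sum_j\pi_{jk}\le T_k$ for all $k$. If $U_{jk}=O_*(1)$ is $\cH_{j+1}$-measurable and $\E[U_{jk}|\cH_j]=0$, then $\delta\sum_j\pi_{jk}U_{jk}\prec(\delta T_k)^{1/2}$.
\end{lemma}

\begin{proof}
With probability tending to one, $Z$ oscillates by at most $b/2$ on each window. Then $\vartheta(u_k(Z))\ge1$ throughout every window with $\pi_{jk}=1$, which gives the first claim. Next, stop the martingale $\sum_j\pi_{jk}U_{jk}$ after the $l$th index with $\pi_{jk}=1$. By Burkholder's inequality its $L^p$ norm is $\lesssim l^{1/2}\|\max_j|U_{jk}|\|_p\lesssim l^{1/2}N^{1/p}$. Take $p$ large and a union bound over $l\le N$ and $k$.
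\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}

Fix $j$, write $\tau=\tau_j$, and drop the index $j$. Given $\cF$, the block means $\bar\varepsilon_l$ of the noise are independent and centered. They are $O_*(H^{-1/2})=O_*(\delta^{1/2})$. This gives the claims on $\bar Y_1$.

The increments of $X$ over $q+1$ steps are $O_*(\delta)$, so omitting them changes $\wh\gamma_l^2$ by $O_*(\delta)$. Also $\E[(\varepsilon_{i+q+1}-\varepsilon_i)^2|\cF]=\exp(Z_{t_{i+q+1}})+\exp(Z_{t_i})$. Expanding the exponential gives
\[
e^{-Z_\tau}\wh\gamma_l^2=1+(\bar Z_l-Z_\tau)+\zeta_l+O_*(\delta).
\]
Here $\bar Z_l$ is a weighted mean of $Z$ over block $l$. The term $\zeta_l$ is $O_*(\delta^{1/2})$, is centered given $\cF$, and involves only the $\chi$'s of block $l$. Outside an event whose probability is smaller than any power of $n$, the left side lies in $[1/2,3/2]$ and $\wh\gamma^2_l>1/n$. Taking logarithms,
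\[
\wh Z_l=\bar Z_l+\zeta_l+O_*(\delta).
\]
This proves (a), and shows that $y$ and $\ell$ are $O_*(1)$.

The factors of $\ell$ use different blocks, so conditioning on $\cF\vee\cH_j$ removes the noise:
\[
h\,\E[\ell|\cH_j]=\E[(\bar X_4-\bar X_3)(\bar Z_5-\bar Z_2)|\cF_\tau]+O_*(\delta^{3/2}).
\]
Write the two factors as integrals of bounded deterministic weights against $\ud X$ and $\ud Z$. The first weight has integral $h$, and the second equals one on the support of the first. The expectation is therefore $h\lambda_\tau+O_*(\delta^{3/2})$.

Likewise $h\,\E[y|\cH_j]=\E[\int\phi\ud X\int\tilde\phi\ud X\,|\,\cF_\tau]$ for bounded deterministic weights with $\int\phi=\int\tilde\phi=0$. Let $(a_2,a_4,a_6)=(\tilde a_3,\tilde a_5,\tilde a_7)=(1,-2,1)$. The mean time difference between two distinct blocks $l,l'$ is $|l-l'|h$, so
\begin{equation}\label{eq:overlap}
\int\phi\tilde\phi=-\frac h2\sum_{l,l'}a_l\tilde a_{l'}|l-l'|=h .
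\end{equation}
A constant drift cancels from each factor, and the remaining drift contributes $O_*(\delta^{3/2})$ to it. Since $c$ is regular, $\E[c_t|\cF_\tau]=c_\tau+O(\delta)$ on the window. It\^o's isometry now gives $h\,\E[y|\cH_j]=hc_\tau+O_*(\delta^2)$. \qed

\subsection{Decoupling the Regression Errors}

Let $\cG=\sigma(W_{\tau_j}:j\le N)$. Define the Euler scheme by $S_0^\circ=S_0$ and
\[
S_{j+1}^\circ=S_j^\circ+\mu(S_j^\circ)\delta+\Sigma(S_j^\circ)(W_{\tau_{j+1}}-W_{\tau_j}).
\]
It is $\cG$-measurable. As the coefficients are bounded and Lipschitz, BDG and Gronwall's lemma give the usual bound $S_j^\circ-S_{\tau_j}=O_*(\delta^{1/2})$. Let $Z_j^\circ$ be its second coordinate, and let $\lambda_j^\circ=\Sigma^X(S_j^\circ)\cdot\Sigma^Z(S_j^\circ)$. Let $\cH_j^+$ be generated by $\cH_j$, $\cF_{\tau_j+h}$ and the $\chi$'s in the first block of window $j$. Then $z_j$ is $\cH_j^+$-measurable.

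\begin{lemma}\label{lem:decouple}
In $\cP_s$, we can write $y_j-\psi(z_j)=e_j+e_j'$ with $\cH_{j+1}$-measurable terms such that:
\begin{enumerate}[label=(\alph*)]
\item $e_j=O_*(1)$ and $\E[e_j|\cH_j^+]=0$;
\item $e_j'=O_*(\delta^{1/2})$ and $\E[e_j'|\cH_j]=O_*(\delta)$;
\item given $\cG$, the $e_j$ are independent and centered, with $\var(e_j|\cG)\ge A^{-2}$ and $\max_j\E[e_j^4|\cG]=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_j^\circ$ be the statistic $y_j$ computed from the frozen observations
\[
\Sigma^X(S_j^\circ)(W_{t_i}-W_{\tau_j})+e^{Z_j^\circ/2}\chi_i,
\]
and put $e_j=y_j^\circ-\psi(Z_j^\circ)$. Apart from $S_j^\circ$, the variable $y_j^\circ$ involves only Brownian increments after $\tau_j+h$ and the $\chi$'s of blocks 2 to 7. With \eqref{eq:overlap} and $|\Sigma^X(S_j^\circ)|^2=\psi(Z_j^\circ)$, this gives (a).

Freezing changes each second difference by $O_*(\delta)$. Hence $y_j-y_j^\circ$ and $e_j'$ are $O_*(\delta^{1/2})$. By Proposition~\ref{prop:window} and a second-order expansion of $\psi$, both $y_j$ and $\psi(z_j)$ have expectation $c_{\tau_j}+O_*(\delta)$ given $\cH_j$. This gives (b).

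Second differences of block means vanish on linear functions of time. So $y_j^\circ$ is a function of $S_j^\circ$, the Brownian bridge of $W$ on window $j$, and the $\chi$'s in the blocks of that window. These bridges and groups of $\chi$'s are independent of each other and of $\cG$. This gives conditional independence, and \eqref{eq:overlap} gives centering. The variance is at least that of $\E[y_j^\circ|\cF]$. Given $\cG$, this is a product of two centered jointly normal variables with covariance $\psi(Z_j^\circ)\ge1/A$, so its variance is at least $A^{-2}$. Finally $\E[e_j^4|\cG]\lesssim1+e^{4Z_j^\circ}$, and $\max_j|Z_j^\circ|=O_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $\omega=\delta^{1/2}b^{-3/2}$. By the bandwidth condition, $\omega b^{-1/2}$ is bounded by a negative power of $n$.

\paragraph*{Decomposition}
Let $P_k=\xi_k^\top p\circ u_k$ minimize $\int K(u_k(z))\{\psi(z)-P_k(z)\}^2\ud z$, and put $\varrho_k=\psi-P_k$. Then $\int g_k\varrho_k=0$. Comparison with the Taylor polynomial at $kb$ gives $|\varrho_k^{(l)}|\lesssim b^{s-l}$ on $\{|u_k|\le3\}$ for $l=0,1,2$. Thus the deterministic function $\psi_b=\sum_{k\in\mathbb Z}f_k^\top\xi_k$ satisfies $\|\psi_b-\psi\|_\infty\lesssim b^s$ and has bounded first and second derivatives.

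By Proposition~\ref{prop:window}, we may replace $z_j$ by $Z_{\tau_j}$, and then $\ell_j$ by $\lambda_{\tau_j}$, to obtain
\[
\delta\sum_j\psi_b'(z_j)\ell_j=\int_0^T\psi_b'(Z_t)\lambda_t\ud t+O_p(\delta^{1/2}).
\]
The integral equals $L+I(\psi_b-\psi,\lambda/v)$, which is $L+O_p(b^s)$ by Lemma~\ref{lem:ito}(a). Define
\[
\wh E_k=\delta\sum_j(g_k\varrho_k)(z_j),\qquad
\wh M_k=\delta\sum_jg_k(z_j)(e_j+e_j'),\qquad
\wh\alpha_k=\wh G_k^+\wh\Lambda_k .
\]
With probability tending to one, $\wh\Lambda_k=0$ for $k\notin\cK$, and $\wh G_k$ is invertible for $k\in\cK$ by \eqref{eq:GL} below. Then $\wh\xi_k-\xi_k=\wh G_k^{-1}(\wh E_k+\wh M_k)$ for $k\in\cK$, and
\begin{equation}\label{eq:decomp}
\wh L-L=\sum_{k\in\cK}\wh\alpha_k^\top\wh E_k+\sum_{k\in\cK}\wh\alpha_k^\top\wh M_k+O_p(b^s+\delta^{1/2}).
\end{equation}

\paragraph*{Approximation of the Weights}
For $k\in\cK$, let $\Lambda_k=I(f_k,\lambda/v)$, taken coordinatewise, and $\alpha_k=G_k^{-1}\Lambda_k$. For all $k$, define $G_k^\circ,\Lambda_k^\circ,\alpha_k^\circ$ like $\wh G_k,\wh\Lambda_k,\wh\alpha_k$, with $(Z_j^\circ,\lambda_j^\circ)$ in place of $(z_j,\ell_j)$. These are $\cG$-measurable. With probability tending to one, $\alpha_k^\circ=0$ for $k\notin\cK$.

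On window $j$ we have $|z_j-Z_t|+|Z_j^\circ-Z_t|\prec\delta^{1/2}$. Hence only windows with $\pi_{jk}=1$ enter the sums for bin $k$, and their total length is at most $T_k$. The last incomplete window has length at most $\delta$, and $\delta\prec\delta^{1/2}b^{-1}T_k$. For $k\in\cK$ this gives
\begin{equation}\label{eq:GL}
\begin{aligned}
\|\wh G_k-G_k\|&\prec\delta^{1/2}b^{-1}T_k,\\
|\wh\Lambda_k-\Lambda_k|&\prec\delta^{1/2}b^{-2}T_k+b^{-1}(\delta T_k)^{1/2}\prec\omega\,T_k^{1/2}.
\end{aligned}
\end{equation}
In the second line, the first term comes from $|f_k''|\lesssim b^{-2}$. The second comes from Lemma~\ref{lem:mart} with $U_{jk}=bf_k'(Z_{\tau_j})(\ell_j-\E[\ell_j|\cH_j])$. The same bounds hold for $G_k^\circ$ and $\Lambda_k^\circ$. Lemmas~\ref{lem:ito} and \ref{lem:design} give $|\Lambda_k|\prec T_k^{1/2}$ and $\|G_k^{-1}\|\prec1/T_k$. Therefore
\begin{equation}\label{eq:alpha}
|\alpha_k|\prec T_k^{-1/2},\qquad|\wh\alpha_k-\alpha_k|+|\alpha_k^\circ-\alpha_k|\prec\omega\,T_k^{-1/2}.
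\end{equation}

\paragraph*{The Bias Term}
Since $\int g_k\varrho_k=0$, the coordinates of $F_k(z)=b^{-s-1}\int_{-\infty}^zg_k\varrho_k$ are admissible, and
\[
E_k:=\int_0^T(g_k\varrho_k)(Z_t)\ud t=b^{s+1}I(F_k,1/v).
\]
By Cauchy--Schwarz and two applications of \eqref{eq:selfnorm},
\[
\sum_{k\in\cK}|\alpha_k^\top E_k|\le b^{s+1}\sum_{k\in\cK}|\Lambda_k|\,|I(F_k,1/v)|\,\|G_k^{-1}\|=O_p(b^s).
\]
As in \eqref{eq:GL}, $|\wh E_k-E_k|\prec\delta^{1/2}b^{s-1}T_k\prec\omega b^{s+1}T_k^{1/2}$. With \eqref{eq:alpha}, this shows that $|\wh\alpha_k^\top\wh E_k-\alpha_k^\top E_k|\prec\omega b^{s+1}$. So the first sum in \eqref{eq:decomp} is $O_p(b^s)$.

\paragraph*{The Stochastic Term}
Let $M_k^\circ=\delta\sum_jg_k(Z_j^\circ)e_j$. By Lemma~\ref{lem:mart}, $|M_k^\circ|\prec(\delta T_k)^{1/2}$. The difference $\wh M_k-M_k^\circ$ equals
\[
\delta\sum_j\{g_k(z_j)-g_k(Z_j^\circ)\}e_j+\delta\sum_j\{g_k(z_j)-g_k(Z_{\tau_j})\}e_j'+\delta\sum_jg_k(Z_{\tau_j})e_j' .
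\]
By Lemma~\ref{lem:decouple}(a), the first sum consists of martingale differences of size $O_*(\delta^{1/2}/b)$. The second term is $\prec\delta b^{-1}T_k$. The third is $\prec\delta T_k^{1/2}+\delta T_k$ by Lemmas~\ref{lem:decouple}(b) and \ref{lem:mart}. Hence $|\wh M_k-M_k^\circ|\prec\delta b^{-1}T_k^{1/2}$, and \eqref{eq:alpha} gives
\[
\sum_{k\in\cK}|\wh\alpha_k^\top\wh M_k-\alpha_k^{\circ\top}M_k^\circ|\prec b^{-1}\omega\,\delta^{1/2}=(\omega b^{-1/2})(\delta/b)^{1/2}.
\]
With the $\cG$-measurable weights $w_j^\circ=\sum_kg_k(Z_j^\circ)^\top\alpha_k^\circ$, we have shown that
\begin{equation}\label{eq:linear}
\wh L-L=\delta\sum_jw_j^\circ e_j+O_p(b^s)+o_p\bigl((\delta/b)^{1/2}\bigr).
\end{equation}
At most six terms of $w_j^\circ$ are nonzero, and $K^2\le K$. By \eqref{eq:GL}, \eqref{eq:alpha} and \eqref{eq:selfnorm},
\[
\delta\sum_j(w_j^\circ)^2\le6\sum_k\alpha_k^{\circ\top}G_k^\circ\alpha_k^\circ=6\sum_{k\in\cK}\Lambda_k^\top G_k^{-1}\Lambda_k+o_p(1/b)=O_p(1/b).
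\]
By Lemma~\ref{lem:decouple}(c), the sum in \eqref{eq:linear} is centered given $\cG$, with conditional variance
\[
V^\circ=\delta^2\sum_j(w_j^\circ)^2\var(e_j|\cG)=O_p(\delta/b).
\]
The conditional Chebyshev inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph*{A Lower Bound for the Variance}
Let $w(z)=\sum_{k\in\cK}g_k(z)^\top\alpha_k$. By \eqref{eq:alpha}, for $t$ in window $j$,
\[
|\wh w_j-w(Z_t)|+|w_j^\circ-w(Z_t)|\prec\omega\sum_{k\in\cK}\pi_{jk}T_k^{-1/2}.
\]
Regard $\wh w$ and $w^\circ$ as step functions of time, equal to zero after $\tau_N$. By Lemmas~\ref{lem:design} and \ref{lem:mart},
\begin{equation}\label{eq:wclose}
\|\wh w-w(Z)\|_{L^2[0,T]}+\|w^\circ-w(Z)\|_{L^2[0,T]}\prec\omega b^{-1/2},\qquad\max_j|w_j^\circ|\prec b^{-1}.
\end{equation}

On $(0,1)$, the six functions $K(u-i)$, $i=-2,\dots,3$, are linearly independent over the polynomials. Indeed, their holomorphic extensions have essential singularities at the twelve distinct points $i\pm3$. By equivalence of norms in finite dimension, $\int_{kb}^{(k+1)b}w^2\gtrsim b|\alpha_k|^2$.

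Fix a compact interval $J$. Since $\|G_k\|\lesssim b\max\varpi$, the occupation formula gives, on $\{\min_J\varpi>0\}$,
\[
b\int_0^Tw(Z_t)^2\ud t\gtrsim\frac{\min_J\varpi}{(\max\varpi)^2}\sum_{k:\,[kb,(k+1)b]\subset J}|\Lambda_k|^2 .
\]
The first coordinate of $\Lambda_k$ is $I(\eta\circ u_k,\lambda/v)$, and $\sum_k\eta(u-k)^2\ge1/2$. By Lemma~\ref{lem:ito}(c), the last sum is at least $2\int_0^T1_J(Z_t)\lambda_t^2v_t^{-1}\ud t-o_p(1)$.

The open set $\{\varpi>0\}$ is a countable union of compact intervals with rational endpoints, and $Z$ spends zero time outside it. Since $\int\lambda^2>0$, almost surely one of these intervals makes the last integral positive. Hence the reciprocal of $b\int w(Z_t)^2\ud t$ is $O_p(1)$. By \eqref{eq:wclose} and Lemma~\ref{lem:decouple}(c), $\delta/(bV^\circ)=O_p(1)$.

\paragraph*{Asymptotic Normality}
The bandwidth condition gives $b^s=o((\delta/b)^{1/2})$, so the remainders in \eqref{eq:linear} are $o_p(\sqrt{V^\circ})$. Moreover,
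\begin{equation}\label{eq:lyap}
(V^\circ)^{-2}\delta^4\sum_j(w_j^\circ)^4\,\E[e_j^4|\cG]\le O_p(1)\,\frac{\delta^2\max_j(w_j^\circ)^2}{V^\circ}\prec\frac\delta b .
\end{equation}
Lyapunov's theorem, applied given $\cG$, yields $(\wh L-L)/\sqrt{V^\circ}\to\mathcal N(0,1)$ in law.

\paragraph*{The Variance Estimator}
By \eqref{eq:lyap} and the conditional Chebyshev inequality, $\delta^2\sum_j(w_j^\circ e_j)^2/V^\circ\to1$ in probability. For $k\in\cK$ we have $|\wh\xi_k-\xi_k|\prec b^s+\delta^{1/2}/b$. Hence
\[
\max_j|y_j-\wh\psi(z_j)-e_j|\prec b^s+\delta^{1/2}/b .
\]
Combining this with \eqref{eq:wclose}, $\max_j|e_j|\prec1$ and the triangle inequality gives
\[
\Bigl|\wh V^{1/2}-\Bigl\{\delta^2\sum_j(w_j^\circ e_j)^2\Bigr\}^{1/2}\Bigr|\prec(\delta/b)^{1/2}(\omega+b^s).
\]
Thus $\wh V/V^\circ\to1$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:cv}}

We may assume $\kappa\lesssim1$. Note that $\delta^{1/2}\lesssim r\lesssim\delta^{1/3}$, and put $\epsilon_n=\kappa+r^{1/2}+\delta^{1/2}/r\lesssim1$. The processes $\beta$, $\lambda$ and the drifts of $X,Z,c$ are bounded Lipschitz functions of $S$.

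Fix $i$ and let $\beta_*=\beta_{(i-33)r}$. On stretches $i-33$ to $i+2$, the diffusion coefficient of $c-\beta_*Z$ is $O_*(\kappa+r^{1/2})$. By Proposition~\ref{prop:window}, $\bar y_l$ and $\bar z_l$ differ from the corresponding means of $c_{\tau_j}$ and $Z_{\tau_j}$ by martingale sums, plus $O_*(\delta)$. These sums are $O_*(m^{-1/2})$ and $O_*(\delta^{1/2}m^{-1/2})$, respectively. Hence, for $i-32\le l\le i$,
\begin{equation}\label{eq:resid}
D_ly-\beta_*D_lz=O_*(r^{1/2}\epsilon_n),\qquad D_lz=O_*(r^{1/2}).
\end{equation}

\paragraph*{The Slope}
Let $U=r^{-1/2}(D_{i-4l}z)_{l=1}^8$. From the definition of $\wh\beta_i$ and \eqref{eq:resid},
\[
|\wh\beta_i-\beta_*|\le\frac{O_*(\epsilon_n)}{|U|+r^{1/2}} .
\]
Freezing $\Sigma^Z$ at time $(i-33)r$ gives $U=U^0+O_*(r^{1/2})$. Conditionally on the past, $U^0$ has eight independent centered normal coordinates with variances bounded below. Outside an event whose probability is smaller than any power of $n$, $|U-U^0|\le r^{2/5}$. Splitting according to whether $|U^0|\ge2r^{2/5}$, we get
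\[
\E(|U|+r^{1/2})^{-6}\lesssim\E|U^0|^{-6}+r^{-3}r^{16/5}+1\lesssim1 .
\]
By H\"older's inequality, $\|\wh\beta_i-\beta_*\|_4\lesssim\epsilon_n$.

\paragraph*{The Summands}
Let $\langle\cdot,\cdot\rangle_{(i)}$ denote covariation over stretch $i$, and put
\[
\Xi^c=(x_{i+1}-x_i)D_iy-\langle X,c\rangle_{(i)},\qquad
\Xi^Z=(x_{i+1}-x_i)D_iz-\langle X,Z\rangle_{(i)},
\]
and $\Xi^\ell=r\bar\ell_i-\langle X,Z\rangle_{(i)}$. The error of the $i$th summand in \eqref{eq:CVLE} is
\[
\Xi_i=(\Xi^c-\beta_*\Xi^Z)+(\beta_*-\wh\beta_i)\Xi^Z+\wh\beta_i\Xi^\ell .
\]
Here $\Xi^c-\beta_*\Xi^Z=O_*(r\epsilon_n)$, $\Xi^Z=O_*(r)$ and $\Xi^\ell=O_*((r\delta)^{1/2})$. Hence $\|\Xi_i\|_2\lesssim r\epsilon_n$.

Now condition on $\cH_{(i-1)m}$, for which $\wh\beta_i$ is measurable. Each of $x_{i+1}-x_i$, $D_iy$ and $D_iz$ is the sum of three terms: a martingale sum of size $O_*(r^{1/2})$, a measurable frozen drift of size $O(r)$, and a remainder $O_*(r^{3/2})$.

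The martingale differences of $x_{i+1}-x_i$ are the window increments of the martingale part of $X$ on stretch $i$, together with two terms of size $O_*(\delta^{1/2})$ in windows $im$ and $(i+1)m$. On all these windows, the martingale differences of $D_iy$ and $D_iz$ are exactly the increments of the martingale parts of $c$ and $Z$. So $\Xi^c$ and $\Xi^Z$ have conditional means $O_*(r^2+\delta)=O_*(r^2)$. The conditional mean of $\Xi^\ell$ is $O_*(r\delta^{1/2})=O_*(r^2)$.

Finally, $\Xi_i$ is $\cH_{(i+3)m}$-measurable, so the centered $\Xi_i$ form four martingale difference sequences. The omitted end stretches contribute $O(r)$. Therefore
\[
\|\widetilde L-L\|_2\lesssim r^{1/2}\epsilon_n+r\lesssim\kappa r^{1/2}+(\delta/r)^{1/2},
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

As in \citet{hoffmann}, we condition on the drivers of volatility. Let $B,B',B^\perp$ be independent Brownian motions. In all models below the $\chi_i$ are independent standard normal, and
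\[
Z=B,\qquad X_t=2^{-1/2}\int_0^t\sigma_u(\ud B_u^\perp-\ud B_u),
\]
with $\sigma$ adapted to $(B,B')$. Given $(B,B')$, the data are Gaussian. Their means are $\mathsf m_{t_i}$, where $\mathsf m=-2^{-1/2}\int\sigma\ud B$. Their covariances are $\frac12\int_0^{t_i\wedge t_l}\sigma^2+\exp(B_{t_i})1_{\{i=l\}}$.

Let $\osc_j$ denote oscillation over window $j$, now including the last incomplete window. The next bound is a Gaussian computation of the kind used by \citet{gj} and \citet{reiss}.

\begin{lemma}\label{lem:gauss}
Fix a path $B$ with $\sup|B|\le R$. Consider two such Gaussian laws, with volatility paths $\sigma,\tilde\sigma$ taking values in $[1/2,4]$ and with mean paths $\mathsf m,\tilde{\mathsf m}$ starting at zero. Their squared total variation distance is at most
\[
C_R\,\delta^{-1}\Bigl\{\int_0^T(\sigma_t-\tilde\sigma_t)^2\ud t+\sum_j\osc_j(\mathsf m-\tilde{\mathsf m})^2\Bigr\}.
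\]
\end{lemma}

\begin{proof}
The observation $Y_0$ can be dropped. For Gaussian laws with mean difference $x$ and covariances $\mathsf C,\tilde{\mathsf C}$, the squared Hellinger distance is
\[
\lesssim x^\top\mathsf C^{-1}x+\|\mathsf C^{-1/2}(\tilde{\mathsf C}-\mathsf C)\mathsf C^{-1/2}\|_F^2
\]
\citep[Appendix A.1]{reiss}. Here $\mathsf C\gtrsim\mathsf K+\mathrm{Id}$ with $\mathsf K=(t_i\wedge t_l)$, so we may use $\mathsf K+\mathrm{Id}$ in the inverses.

For the mean, $x^\top(\mathsf K+\mathrm{Id})^{-1}x=\min_{x'}\{x'^\top\mathsf K^{-1}x'+|x-x'|^2\}$. Let $x'$ interpolate $x$ linearly between the $\tau_j$ and be constant after $\tau_N$. This gives the bound $(\delta^{-1}+7H)\sum_j\osc_j(\mathsf m-\tilde{\mathsf m})^2$, and $H\asymp1/\delta$.

For the covariance, let $\nabla$ be the $n\times n$ first-difference matrix. Then $\mathsf E=\nabla(\tilde{\mathsf C}-\mathsf C)\nabla^\top$ is diagonal, with $\sum_i\mathsf E_{ii}^2\lesssim\Delta_n\int(\sigma-\tilde\sigma)^2$. With $\mathsf R=(\Delta_n\mathrm{Id}+\nabla\nabla^\top)^{-1}$, the squared Frobenius norm is
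\[
\sum_{i,l}\mathsf R_{il}^2\mathsf E_{ii}\mathsf E_{ll}\le\sum_i\mathsf E_{ii}^2(\mathsf R^2)_{ii}.
\]
The matrix $\nabla\nabla^\top$ has eigenvalues $4\sin^2\{(2l-1)\pi/(4n+2)\}$, $l\le n$, and its orthonormal cosine eigenvectors have entries $O(n^{-1/2})$. Hence $(\mathsf R^2)_{ii}\lesssim n^{-1}\sum_l(n^{-1}+l^2n^{-2})^{-2}\lesssim n^{3/2}$, and the lemma follows.
\end{proof}

We use one elementary fact. Suppose that the laws $Q_0,Q_1$ are within $1/6$ in total variation, and that $Q_0(|L_0-L_1|>2x)\ge5/6$ for random variables $L_0,L_1$. Then every $\bar L$ satisfies
\begin{equation}\label{eq:two}
Q_0(|\bar L-L_0|>x)+Q_1(|\bar L-L_1|>x)\ge2/3 .
\end{equation}
Put $\sigma_0(z)=2+\tanh z$. Below, $t_0\in(0,1)$ denotes a small constant, chosen last.

\paragraph*{Proof of \eqref{eq:low1}}
Let $b=\delta^{1/(2s+1)}$ and $M=\lfloor1/b\rfloor$. Fix a nonzero smooth $\varphi$ supported in $(0,1)$, and put $\varphi_k=\varphi\circ u_k$. Take $\sigma_t=\sigma_\theta(B_t)$, where
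\[
\sigma_\theta=\sigma_0+b^s\sum_{k=0}^{M-1}\theta_k\varphi_k,\qquad\theta\in[-2,2]^M .
\]
For large $A$ and $n$ these models belong to $\cP_s$, with $\psi=\sigma_\theta^2$. Their leverage effect is $L(\theta)=-\frac{\sqrt2}3I(\sigma_\theta^3,1)$.

We perturb $\theta$ in a direction that depends on the path $B$. Let $\iota_k=I(\sigma_0^2\varphi_k,1)$, and let $\mathsf u=\iota/|\iota|$, or any fixed unit vector if $\iota=0$. By Lemma~\ref{lem:ito}(c) and the continuity of local time,
\[
|\iota|^2\xrightarrow{p}4\|\varphi\|_{L^2}^2\int_0^1\sigma_0(x)^4\varpi(x)\ud x,
\]
and the limit is almost surely positive. The vectors with entries $I(\sigma_0\varphi_k^2,1)$ and $I(\varphi_k^3,1)$ have norm $O_p(1)$ by Lemma~\ref{lem:ito}(b). The $\varphi_k$ have disjoint supports, so expanding the cube gives
\begin{equation}\label{eq:sep}
L(\theta)-L(\theta+t_0\mathsf u)=\sqrt2\,t_0b^s\{|\iota|+O_p(b^s)\},
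\end{equation}
uniformly in $\theta\in[-1,1]^M$.

Let $\Pi$ be the product law with marginal density $\cos^2(\pi x/2)$ on $[-1,1]$, the prior familiar from the van Trees inequality \citep{gl}. Define two laws of $(B,\theta,Y)$. Under $Q_0$, $\theta\sim\Pi$ independently of $B$, and the data are generated with parameter $\theta$. Under $Q_1$, $\theta+t_0\mathsf u\sim\Pi$ independently of $B$, and the data are generated with parameter $\theta+t_0\mathsf u$. Put $L_0=L(\theta)$ and $L_1=L(\theta+t_0\mathsf u)$. Both probabilities in \eqref{eq:two} then equal the $\Pi$-average of the error probability over our models.

It remains to bound the distance between $Q_0$ and $Q_1$. The square root of the marginal density is Lipschitz with compact support, and squared Hellinger distance is subadditive over products. So, given $B$, the two laws of $\theta$ are within $Ct_0$ in total variation.

Given $(B,\theta)$, we apply Lemma~\ref{lem:gauss}. The mean path is an affine function of $\theta$, so it is defined for all $\theta$ at once. First,
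\[
\int_0^T(\sigma_\theta-\sigma_{\theta+t_0\mathsf u})^2(B_t)\ud t\lesssim t_0^2b^{2s+1}\max\varpi .
\]
Next, let $o_{jk}=\osc_j(\int\varphi_k(B)\ud B)^2$. With probability tending to one, at most two of the $o_{jk}$ are nonzero for each $j$. Then $\sum_j\osc_j(\mathsf m-\tilde{\mathsf m})^2\lesssim t_0^2b^{2s}\max_k\sum_jo_{jk}$. By Doob's inequality, $o_{jk}$ minus $16$ times the integral of $\varphi_k(B)^2$ over window $j$ has a nonpositive conditional mean. This difference is $O_*(\delta)$. By Burkholder's inequality,
\[
\sum_jo_{jk}\le16\int_0^T\varphi_k(B_t)^2\ud t+O_*(\delta^{1/2}),
\]
so $\max_k\sum_jo_{jk}=O_p(b)$.

Since $b^{2s+1}=\delta$, the conditional distance is at most $t_0\,O_p(1)$, with a random factor that depends only on $B$. For small $t_0$, the laws $Q_0$ and $Q_1$ are therefore within $1/6$ for all large $n$. By \eqref{eq:sep}, we can apply \eqref{eq:two} with $x$ a small multiple of $b^s\asymp n^{-s/(4s+2)}$.

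\paragraph*{Proof of \eqref{eq:low2}}
Write $\kappa=\kappa_n$, and put $\kappa'=\kappa/6$, $r=\delta^{1/2}/\kappa\to0$ and $\theta_1=t_0\kappa^{1/2}\delta^{1/4}$. Take
\[
\sigma_t=\sigma_0\bigl((1+\theta)B_t+\kappa'B_t'\bigr),\qquad\theta\in\{0,\theta_1\}.
\]
With the argument of $\sigma_0$ as a third coordinate of $S$, both models belong to $\cQ_\kappa$, because $|2\sigma_0\sigma_0'|\le6$.

Let $B^r_t=r^{-1}\int_{t-r}^tB_u\ud u$, with $B_u=0$ for $u<0$. Put $B''=B'+(\theta/\kappa')B^r$, so that
\[
\sigma=\sigma_0\bigl(B+\kappa'B''+\theta(B-B^r)\bigr).
\]
Let $Q_0$ and $Q_1$ be the laws of $(B,B'',Y)$ under $\theta=0$ and $\theta=\theta_1$. By the Cameron--Martin formula, the two laws of $(B,B'')$ are equivalent, with Kullback--Leibler divergence $\lesssim\theta_1^2/(\kappa^2r)=t_0^2$. Given $(B,B'')$, the two volatility paths differ by at most $\theta_1|B-B^r|$. By Doob's inequality, the expression in braces in Lemma~\ref{lem:gauss} has $Q_0$-expectation $\lesssim\theta_1^2r=t_0^2\delta$.

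By Pinsker's inequality and Lemma~\ref{lem:gauss}, the total variation distance between $Q_0$ and $Q_1$ is thus at most $\pr(\sup|B|>R)+C_Rt_0$. This is below $1/6$ for large $R$ and small $t_0$.

As functions of $(B,B'')$, the two leverage effects satisfy
\[
L_0=-\sqrt2\int_0^T(\sigma_0^2\sigma_0')(B_t+\kappa'B_t'')\ud t,\qquad
L_1-L_0=\theta_1\{L_0+O_p(r^{1/2})\}
\]
under $Q_0$. The variable $|L_0|$ is bounded away from zero in probability, uniformly in $\kappa\le1$. Hence \eqref{eq:two} applies with $x$ a small multiple of $\theta_1\asymp\kappa^{1/2}n^{-1/8}$.

In both parts $\bar L$ was allowed to depend on $B=Z$, which proves the last assertion of the theorem. \qed

\end{document}
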